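\documentclass[10pt,journal,compsoc]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs,array,tabularx}
\usepackage[hidelinks]{hyperref}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\one}{\mathbf{1}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcolumntype{Y}{>{\raggedright\arraybackslash}X}
\newcommand{\runinheading}[1]{\par\noindent\textbf{#1}\enspace\ignorespaces}
\begin{document}
\title{One Coupling for the Bauer--Jost--Liu Curvature Bound: A Short Proof for Graphs, Lazy Walks, and Hypergraphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\IEEEtitleabstractindextext{
\begin{abstract}
We give a short proof of the Bauer--Jost--Liu lower bound for Ollivier--Ricci curvature, in the form for arbitrary neighborhood measures stated by Kang and Park. After their shared mass is set aside, the two measures are laid along one interval from opposite ends. The three terms of the transport bound are then the lengths of three nested intervals. The proof needs no division into transport regimes, flow decomposition, optimization, or duality. The same coupling gives the sharp bound for lazy walks, including unequal self-masses. Sharpness, the short-detour refinement, and the hyperedge bounds follow in a few lines each.
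\end{abstract}
}
\maketitle
\IEEEdisplaynontitleabstractindextext

\section{Introduction}
\label{sec:introduction}
The Ollivier--Ricci curvature (ORC) of an edge is one minus the Wasserstein distance $W_1$ between probability measures attached to its endpoints~\cite{Ollivier2009}. Jost and Liu~\cite{Jost2014}, and then Bauer, Jost, and Liu (BJL)~\cite{BJL}, bounded it from below using only the masses at the endpoints and at their common neighbors. Kang and Park~\cite[Theorem~1]{KangPark} state the inequality for arbitrary neighborhood measures and build their hypergraph bounds on it. It reads
\[
W_1\leq(1-m)+(1-p-m)_++(1-p-M)_+,
\]
where $p$ is the total mass that the endpoints assign to each other, and $m$ and $M$ are the sums of the smaller and the larger masses at the common neighbors.

The earlier proofs choose how to move mass according to the signs of $1-p-m$ and $1-p-M$, and afterwards assemble the costs into this formula. We show that no such choice is needed. One ordering of the vertices works for all measures, and the three summands bound the masses that travel at least one, two, and three steps. The positive parts have an elementary source: cutting lengths $a$ and $b$ from the two ends of an interval of length $T$ leaves length $(T-a-b)_+$.

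\runinheading{Contributions.}
We provide (i) a proof of the pairwise theorem from the definition of $W_1$ and the triangle inequality; (ii) a proof of the stronger lazy bound with the same coupling; and (iii) short derivations of the extremal, detour, and hyperedge statements of~\cite{KangPark}.

\runinheading{Relationship to earlier results.}
The inequalities are known, and coupling two measures by ordering their atoms is classical. Our contribution is the observation that a suitable ordering yields the curvature formula term by term. To our knowledge, this argument has not appeared before.

The whole proof of the main theorem is in Section~\ref{sec:main}. Section~\ref{sec:lazy} treats laziness, sharpness, and detours, and Section~\ref{sec:hypergraph} passes to hyperedges.

\section{Related Work}
\label{sec:related}
\runinheading{Proofs of the combinatorial bound.}
Without the overlap terms, the bound has a short proof by Kantorovich duality, due to Lin and Yau and reproduced in~\cite[Theorem~2]{Jost2014}. Jost and Liu include the overlap by constructing three transport plans, one for each sign pattern, and indicate the extension to weighted graphs~\cite[Theorems~3 and~6]{Jost2014}; see also the exposition~\cite{Wiesler2026}. Their first plan is the closest precedent for ours. Where it applies, the two plans move the same amounts between the same classes of vertices.

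BJL allow loops~\cite[Theorem~2]{BJL}. They remark that an explicit plan would then be too complicated, and instead move mass in time steps, again in three cases. The shortest earlier proof that we know is that of Kang and Park~\cite{KangPark}. They route residual mass through the endpoints, determine the range of possible imbalances across the edge, minimize over that range, and convert the resulting flow into a coupling. Table~\ref{tab:related} compares these arguments with ours.

\begin{table*}[t]
\caption{Proofs of the pairwise bound. Here $A=1-p-M$ and $B=1-p-m$.}
\label{tab:related}
\centering\footnotesize
\renewcommand{\arraystretch}{1.15}
\begin{tabularx}{\textwidth}{@{}lYYY@{}}
\toprule
\textbf{Proof} & \textbf{Choice of transport} & \textbf{Why it bounds $W_1$} & \textbf{Origin of the formula}\\
\midrule
Jost--Liu~\cite{Jost2014} & Three plans, by the signs of $A,B$ & Feasibility checked for each plan & Three costs combined\\
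BJL~\cite{BJL} & Three schedules, by the same signs & Triangle inequality for $W_1$ across time steps & Three costs combined\\
Kang--Park~\cite{KangPark} & Flow with the least imbalance in $[A,B]$ & Cycle cancellation and path decomposition & Route costs summed and rearranged\\
This paper & One fixed ordering & A coupling by construction & Three interval lengths\\
\bottomrule
\end{tabularx}
\end{table*}

\runinheading{Ordered couplings.}
Matching two ordered lists of masses is the north-west corner rule of transportation theory, whose optimality for Monge costs was studied by Hoffman~\cite{Hoffman1963}. With opposite orders it is the countermonotone coupling, and the interval lengths used below are the Fr\'echet--Hoeffding lower bounds~\cite{Frechet1951}. We borrow this device and verify directly what we need from it.

\runinheading{Bounds using more geometry.}
Bhattacharya and Mukherjee~\cite{Bhattacharya2015} use matchings between the two neighborhoods. Gu, Zhang, and Sun~\cite{Gu2026} and Micaletto and Nigrelli~\cite{Micaletto2026} bound $W_1$ through a partial plan and a worst-case charge for the remaining mass. These bounds can be tighter. To extract the closed formula from a general partial-plan bound, however, one must still choose a plan and evaluate its cost, which is the step simplified here.

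\section{Preliminaries}
\label{sec:setting}
\runinheading{Metric and local measures.}
Throughout, $(X,d)$ is a metric space with integer distances, such as a connected graph with its path metric. We write $x\sim y$ if $d(x,y)=1$, and set $N(x)=\{z:z\sim x\}$ and $N[x]=N(x)\cup\{x\}$. As in~\cite{KangPark}, measures are finitely supported. We write $r_+=\max\{r,0\}$, and $|J|$ for the length of $J\subseteq\mathbb R$.

A \emph{coupling} of two nonnegative measures $\mu,\nu$ of equal mass is a nonnegative measure $\pi$ on $X\times X$ with marginals $\mu$ and $\nu$. Its cost is $\sum_{u,v}d(u,v)\pi(u,v)$, and $W_1(\mu,\nu)$ is the least such cost. If probability measures $\mu_x,\mu_y$ are attached to $x\sim y$, then
\[
\kappa(x,y)=1-W_1(\mu_x,\mu_y).
\]

\runinheading{Hypergraph walks.}
In a finite hypergraph, call two distinct vertices adjacent if some hyperedge contains both, and give each component the resulting path metric. The Equal-Nodes, Equal-Edges, and Weighted-Edges walks of~\cite{Coupette2023} step from $x$ to $z\in N(x)$ with probability proportional, respectively, to
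\[
1,\qquad \sum_{e\supseteq\{x,z\}}\frac1{|e|-1},\qquad \sum_{e\supseteq\{x,z\}}1,
\]
where $|e|$ is the size of the hyperedge $e$. We use only that these walks are supported on $N(x)$.

\section{The Bauer--Jost--Liu Bound from One Coupling}
\label{sec:pairwise}

\subsection{Overlap statistics and the bound}
\label{sec:main}
Fix $x\sim y$ and let $C=N(x)\cap N(y)$, so that $x,y\notin C$. For measures $\mu$ and $\nu$ attached to $x$ and $y$, put
\begin{gather*}
p=\mu(y)+\nu(x),\\
m=\sum_{z\in C}\min\{\mu(z),\nu(z)\},\quad
M=\sum_{z\in C}\max\{\mu(z),\nu(z)\},
\end{gather*}
and
\begin{equation}
\Phi(\mu,\nu)=(1-m)+(1-p-m)_++(1-p-M)_+.
\label{eq:phi}
\end{equation}
The following is~\cite[Theorem~1]{KangPark}.

\begin{theorem}[Pairwise bound]
\label{thm:pairwise}
If $\mu=\mu_x$ and $\nu=\mu_y$ are probability measures on $N(x)$ and $N(y)$, respectively, then $W_1(\mu,\nu)\leq\Phi(\mu,\nu)$. Equivalently, $\kappa(x,y)\geq1-\Phi(\mu,\nu)$.
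\end{theorem}

\begin{proof}
Rank sources and targets by
\[
g(u)=\begin{cases}1,&u=y,\\2,&u\in C,\\3,&\text{otherwise},\end{cases}
\qquad
h(v)=\begin{cases}1,&v=x,\\2,&v\in C,\\3,&\text{otherwise}.\end{cases}
\]
For $u\in N(x)$ and $v\in N(y)$ we have $d(u,v)\leq d(u,y)+1\leq g(u)$, and symmetrically $d(u,v)\leq h(v)$.

Leave the mass $\lambda=\min\{\mu,\nu\}\one_C$ in place. The remainders $\rho=\mu-\lambda$ and $\sigma=\nu-\lambda$ each have mass $1-m$, and $\rho(C)+\sigma(C)=M-m$. Tile an interval $I$ of length $1-m$ twice: by pieces of lengths $\rho(u)$, placed \emph{from the left} in order of increasing $g$, and by pieces of lengths $\sigma(v)$, placed \emph{from the right} in order of increasing $h$. Ties are broken arbitrarily. Let $u_s$ and $v_s$ label the pieces containing $s\in I$. The image of length under $s\mapsto(u_s,v_s)$ couples $\rho$ and $\sigma$, so
\begin{equation}
W_1(\mu,\nu)\leq\int_I\min\{g(u_s),h(v_s)\}\,ds=\sum_{k=1}^3|I_k|,
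\label{eq:layers}
\end{equation}
where $I_k=\{s\in I:g(u_s)\geq k,\ h(v_s)\geq k\}$.

Now $I_1=I$. Cutting $\mu(y)$ from its left end and $\nu(x)$ from its right end leaves $I_2$. Cutting a further $\rho(C)$ and $\sigma(C)$ leaves $I_3$. The three lengths are therefore
\[
1-m,\qquad(1-m-p)_+,\qquad(1-M-p)_+,
\]
which are the three terms of~\eqref{eq:phi}.
\end{proof}

\subsection{An example and the three regimes}
Let $C=\{z,w\}$, and let $u$ and $v$ be further neighbors of $x$ and $y$, respectively. In units of $1/10$, let $\mu$ give masses $(2,3,1,4)$ to $(y,z,w,u)$, and let $\nu$ give masses $(1,1,2,6)$ to $(x,z,w,v)$. One unit stays at each of $z$ and $w$. The other eight are paired as follows:
\[
\begin{array}{c|cccccccc}
u_s&y&y&z&z&u&u&u&u\\
v_s&v&v&v&v&v&v&w&x\\\hline
\min\{g,h\}&1&1&2&2&3&3&2&1
\end{array}
\]
The intervals $I_1,I_2,I_3$ occupy eight, five, and two columns, so $\Phi=15/10$.

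For other measures the cuts from the two ends may meet, which empties $I_3$ or both $I_2$ and $I_3$. Apart from boundary cases, these are the other two regimes of~\cite{Jost2014,BJL}. The construction is the same in all three.

\section{Lazy Walks, Extremal Geometry, and Detours}
\label{sec:lazy}

\subsection{Mass at the centers}
Self-mass requires no change in the coupling. It lowers the cost estimate by exactly its own amount. For walks on weighted graphs with loops, the next statement is the inequality of~\cite[Theorem~2]{BJL}.

\begin{theorem}[Bound with self-masses]
\label{thm:loops}
For probability measures $\mu$ on $N[x]$ and $\nu$ on $N[y]$,
\begin{equation}
W_1(\mu,\nu)\leq\Phi(\mu,\nu)-\mu(x)-\nu(y).
\label{eq:loops}
\end{equation}
\end{theorem}

\begin{proof}
For $u\in N[x]$ and $v\in N[y]$, put
\begin{align*}
\ell(u,v)&=d(u,v)+\one_{\{u=x\}}+\one_{\{v=y\}}\\
&=2+d(u,v)-d(u,x)-d(v,y).
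\end{align*}
The triangle inequality through $y$ and through $x$ gives
\begin{equation}
\begin{aligned}
\ell(u,v)&\leq2+d(u,y)-d(u,x)=g(u),\\
\ell(u,v)&\leq2+d(v,x)-d(v,y)=h(v).
\end{aligned}
\label{eq:pointwise}
\end{equation}
Form $\lambda,\rho,\sigma$ and the two tilings as before. The computation of $|I_k|$ is unchanged, so $\int_I\ell(u_s,v_s)\,ds\leq\Phi(\mu,\nu)$. Since $\lambda$ vanishes at $x$ and $y$, this integral is the cost of the coupling plus $\mu(x)+\nu(y)$.
\end{proof}

We can now read off~\cite[Theorems~6 and~7]{KangPark}. Let $p,m,M,\Phi$ refer to measures $\mu_x,\mu_y$ as in Theorem~\ref{thm:pairwise}, and set $A=1-p-M$ and $B=1-p-m$. For $\alpha\in[0,1]$, write $t=1-\alpha$ and $\mu_z^\alpha=\alpha\delta_z+t\mu_z$.

\begin{corollary}[Common laziness]
\label{cor:lazy}
We have $W_1(\mu_x^\alpha,\mu_y^\alpha)\leq\Psi^\alpha\leq\alpha+t\Phi$, where
\begin{equation}
\Psi^\alpha=1-tm-2\alpha+(\alpha+tA)_++(\alpha+tB)_+.
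\label{eq:psi}
\end{equation}
The gap in the second inequality is
\[
\min\{\alpha,t(-A)_+\}+\min\{\alpha,t(-B)_+\}.
\]
\end{corollary}

\begin{proof}
The lazy measures have statistics $tp,tm,tM$ and self-masses $\alpha$, so the right side of~\eqref{eq:loops} is $\Psi^\alpha$. The gap is computed as in~\cite{KangPark}. Since $\alpha+t\Phi=1-tm+tA_++tB_+$, it is the sum, over $r=A$ and $r=B$, of $\alpha+tr_+-(\alpha+tr)_+=\min\{\alpha,t(-r)_+\}$.
\end{proof}

Applying $r_+=r+(-r)_+$ to the last term of~\eqref{eq:psi} gives the form used in~\cite{KangPark}, namely
\[
\Psi^\alpha=t(2-p-2m)+(\alpha+tA)_++(-\alpha-tB)_+.
\]

\subsection{Extremal geometry}
BJL and Kang and Park prove sharpness by exhibiting Lipschitz functions. With the ranks in hand, a union bound suffices. Similar counts of the mass forced to travel three steps appear in~\cite[Proposition~3]{KangPark} and~\cite[Theorem~5.3]{Micaletto2026}. In this subsection only, we use the standard identity $W_1(\rho+\lambda,\sigma+\lambda)=W_1(\rho,\sigma)$, valid for finitely supported nonnegative measures with $\rho(X)=\sigma(X)$~\cite[Corollary~1.16]{Villani2003}.

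\begin{proposition}[Sharpness]
\label{prop:extremal}
If $X$ is a connected graph in which every edge contains $x$ or $y$, then~\eqref{eq:loops} is an equality for all $\mu,\nu$ as in Theorem~\ref{thm:loops}.
\end{proposition}

\begin{proof}
Let $u\in\supp\rho$ and $v\in\supp\sigma$. These supports can meet only at $x$ or $y$, so a shortest path from $u$ to $v$ contains $x$ or $y$, even when $u=v$. One of the inequalities~\eqref{eq:pointwise} is thus an equality, and $\ell(u,v)=\min\{g(u),h(v)\}$. By the union bound, every coupling of $\rho$ and $\sigma$ gives the set $\{g\geq k\}\times\{h\geq k\}$ mass at least
\[
\bigl(1-m-\rho\{g<k\}-\sigma\{h<k\}\bigr)_+=|I_k|.
\]
Summing over $k$ shows that its cost plus $\mu(x)+\nu(y)$ is at least $\Phi(\mu,\nu)$. Finally, $W_1(\mu,\nu)=W_1(\rho,\sigma)$.
\end{proof}

Given any instance, keep $x$, $y$, and the two supports, together with only those adjacencies that involve $x$ or $y$. This finite graph has the same statistics and attains $\Psi^\alpha$ for every $\alpha$. Hence no valid bound depending only on $(p,m,M,\alpha)$ is smaller, which is~\cite[Proposition~8]{KangPark}.

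\subsection{Short detours}
Sending some mass directly between neighbors that are not shared simply shortens the interval $I$.

\begin{corollary}[Reserved shortcuts]
\label{cor:detour}
Let $\mu,\nu$ be as in Theorem~\ref{thm:loops}, with statistics $p,m,M$. Let $q$ be a nonnegative measure of mass $Q$ on $(N(x)\setminus N[y])\times(N(y)\setminus N[x])$ whose marginals are at most $\mu$ and $\nu$. Then
\begin{equation}
\begin{split}
W_1(\mu,\nu)\leq{}&\sum_{u,v}d(u,v)q(u,v)-\mu(x)-\nu(y)\\
&+(1-m-Q)+(1-p-m-Q)_+\\
&+(1-p-M-Q)_+.
\end{split}
\label{eq:detour}
\end{equation}
\end{corollary}

\begin{proof}
Transport according to $q$, and subtract its marginals from $\rho$ and $\sigma$. Their masses at $x$, at $y$, and on $C$ are unaffected, while their total mass drops to $1-m-Q$. Now apply the proof of Theorem~\ref{thm:loops} with an interval of that length.
\end{proof}

If $Q\leq(1-p-M)_+$, each of the three lengths falls by exactly $Q$, so~\eqref{eq:detour} improves~\eqref{eq:loops} by $\sum_{u,v}(3-d(u,v))q(u,v)$. For common laziness this is~\cite[Theorem~9]{KangPark}, and the capacity imposed there is the length $|I_3|$. For larger $Q$ the estimate remains valid, but it need not be an improvement.

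\section{Hypergraph Bounds}
\label{sec:hypergraph}
For completeness we record the passage to hyperedges, which is unchanged from~\cite[Theorem~10]{KangPark}. Let $e$ be a hyperedge with at least two vertices, and let each $i\in e$ carry a probability measure $\mu_i$ on $N[i]$. For a coordinatewise nondecreasing function $F$, such as the mean or the maximum, define
\[
\kappa_F(e)=1-F\bigl((W_1(\mu_i,\mu_j))_{\{i,j\}\subseteq e}\bigr),
\]
where the index runs over pairs of distinct vertices.

\begin{corollary}[Hyperedge bound]
With $b_{ij}=\Phi(\mu_i,\mu_j)-\mu_i(i)-\mu_j(j)$,
\[
\kappa_F(e)\geq1-F\bigl((b_{ij})_{\{i,j\}\subseteq e}\bigr).
\]
\end{corollary}

\begin{proof}
Distinct vertices of $e$ are adjacent, so Theorem~\ref{thm:loops} gives $W_1(\mu_i,\mu_j)\leq b_{ij}$. Apply the monotonicity of $F$.
\end{proof}

This covers the three walks of Section~\ref{sec:setting}, with a laziness parameter that may vary from vertex to vertex.

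\section{Discussion and Limitations}
\label{sec:limitations}
The proof is short because the cost of passing through the nearer endpoint is the minimum of a source rank and a target rank. Opposite orderings minimize the mass at every level of such a cost simultaneously, so there is nothing left to optimize.

The argument simplifies the bound without making it tighter. By Proposition~\ref{prop:extremal}, a tighter estimate needs further information about the metric or the measures. We have not revisited the screening algorithms or experiments of~\cite{KangPark}, and barycentric aggregation lies outside our scope, as it does there.

\section{Conclusion}
The pairwise curvature bound follows from one triangle inequality on each side and two tilings of an interval. The same tilings account for self-mass, are optimal in the extremal graphs, and identify the capacity of the detour refinement as the length of the innermost interval.

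\end{document}
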